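# Finitely Many Failures in First-Order Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specifications of parameterised protocols in monodic first-order temporal logic cannot say that only finitely many processes fail. We add the quantifier "for only finitely many $x$" to this logic, working over the natural numbers, with constant domains and without equality. For monadic predicates, the resulting logic is finitely axiomatisable and remains $\mathsf{EXPSPACE}$-complete. For arbitrary predicates, the axioms are complete relative to the non-temporal validities. The key axiom generalises the "finite bounds on delivery" assumption of Dixon, Fisher, Konev and Lisitsa. It also yields finite axiomatisations of the monadic and two-variable monodic fragments over finite domains. As an application, monodic monadic properties of broadcast protocols are decidable when finitely many processes act at each moment. If the number of such processes is instead bounded by an unspecified constant, the problem is $\Pi^1_1$-complete.

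## 1 Introduction

The *monodic* fragment of first-order temporal logic ($\mathsf{FOTL}$) allows at most one free variable under a temporal operator. It is finitely axiomatisable [20], and its monadic part is decidable [14]. Dixon, Fisher, Konev and Lisitsa [8] use this fragment, with XOR constraints, to specify asynchronous broadcast protocols. Each element of the domain represents a process.

Their treatment of FloodSet exposes a limitation. In the presence of crashes, that protocol relies on only finitely many processes failing, and its temporal translation does not provide this. They therefore strengthen the delivery axiom. The statement that each process eventually receives a message is replaced by *finite bounds on delivery*, which says that eventually all processes have received it.

This raises two questions. Can "only finitely many" be put into the logic itself without losing decidability? And does exchanging "each" with "eventually" capture all the temporal consequences of finiteness, or just the one that FloodSet needs?

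There is reason for caution, since "at most one" already destroys recursive enumerability [7, 12]. Nor is it enough to restrict attention to finite domains. Suppose that a failed process stays failed, write $\mathsf{Fin}\,x$ for "for only finitely many $x$", and consider the following.

$$
\begin{array}{lll}
1. & \mathsf{Fin}\,x\;\mathbf{true} & \text{there are finitely many processes}\\
2. & \mathsf{Fin}\,x\;\Diamond \mathit{Failed}(x) & \text{finitely many ever fail}\\
3. & \Box\,\mathsf{Fin}\,x\;\mathit{Failed}(x) & \text{finitely many have failed at each moment}
\end{array}
$$

Each is strictly stronger than the next. The second implies that failures eventually stop, while the third does not. In general, a specification may involve several finite and infinite groups that exchange processes forever.

We answer both questions positively for monadic predicates. The complexity does not increase, and one scheme expressing the above exchange completes the evident axioms (Theorems 1 and 9). Finite domains are a special case (Theorem 8). We then show that "finitely many" cannot be replaced by "boundedly many", even when the bound is left unspecified (Theorem 10).

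## 2 FOTLF

### 2.1 First-Order Temporal Logic with Finiteness

**Syntax.** Formulae of $\mathsf{FOTLF}$ are built from predicate symbols (including propositions), variables and constants. They use the Boolean operators, the quantifiers $\forall$, $\exists$ and $\mathsf{Fin}$, and the temporal operators $\bigcirc$ and $\mathsf U$. As usual, $\Diamond\phi$ is $\mathbf{true}\,\mathsf U\,\phi$ and $\Box\phi$ is $\neg\Diamond\neg\phi$. There are no function symbols and there is no equality. $\mathsf{FOTL}$ is the part without $\mathsf{Fin}$.

**Semantics.** A temporal structure is a sequence $\mathfrak M_0,\mathfrak M_1,\dots$ of first-order structures with a common non-empty domain and a common interpretation of constants. The standard operators have their usual meaning [8], with $\mathsf U$ non-strict. The formula $\mathsf{Fin}\,x\,\phi$ holds at a moment if only finitely many values of $x$ satisfy $\phi$ at that moment. A *model* of a sentence satisfies it at moment $0$.

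A formula is *monodic* if each subformula $\bigcirc\phi$ or $\phi\,\mathsf U\,\psi$ has at most one free variable. It is *monadic* if its predicates have arity at most one, and *static* if it has no temporal operators. No further restriction is placed on $\mathsf{Fin}$.

### 2.2 Axioms

All formulae in a derivation are monodic. The rules of the system $\mathsf{AX}$ are modus ponens, generalisation, and necessitation for $\bigcirc$ and $\Box$. Its axiom schemes are as follows.

**(A1)** The schemes of classical first-order logic, and those of a finite complete system for propositional linear-time temporal logic, PLTL [10].

**(A2)** $\bigcirc\forall x\,\phi\equiv\forall x\bigcirc\phi$ and $\bigcirc\mathsf{Fin}\,x\,\phi\equiv\mathsf{Fin}\,x\bigcirc\phi$.

**(A3)** The finite sets form an ideal:

- $\mathsf{Fin}\,x\;\mathbf{false}$;
- $\mathsf{Fin}\,x\,\phi\land\mathsf{Fin}\,x\,\psi\Rightarrow\mathsf{Fin}\,x\,(\phi\lor\psi)$;
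- $\forall x(\phi\Rightarrow\psi)\land\mathsf{Fin}\,x\,\psi\Rightarrow\mathsf{Fin}\,x\,\phi$;
- $\mathsf{Fin}\,x\,\phi(x)\equiv\mathsf{Fin}\,y\,\phi(y)$, where $y$ does not occur in $\phi(x)$.

**(FD)** *Finite delivery:*
$$\mathsf{Fin}\,x\,\neg\Box\phi\;\land\;\forall x\,\Diamond\Box\phi\;\Rightarrow\;\Diamond\forall x\,\Box\phi .$$

In (A2) and (FD), only $x$ may be free in $\phi$. The system $\mathsf{AX}^+$ has, in addition, all monodic substitution instances of valid static sentences.

**Theorem 1.** *A monodic monadic $\mathsf{FOTLF}$ sentence is valid if, and only if, it is derivable in $\mathsf{AX}$. An arbitrary monodic $\mathsf{FOTLF}$ sentence is valid if, and only if, it is derivable in $\mathsf{AX}^+$.*

The second statement has to be relative, because the valid static sentences are not recursively enumerable, by Trakhtenbrot's theorem. Also, (FD) is independent of the rest of $\mathsf{AX}$. If every formula $\mathsf{Fin}\,x\,\phi$ is read as $\mathbf{true}$, then (A1)–(A3) remain valid, but (FD) fails when element $i\in\mathbb N$ satisfies $\phi$ exactly from moment $i$ onwards.

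The proof occupies Sections 2.3–2.5. We use two routine facts. First, both systems allow replacement of equivalents and renaming of bound variables. Second, both are closed under substituting monodic formulae $\xi(x)$ for unary predicates and monodic sentences for propositions. To see this, choose the bound variables of $\xi$ fresh and substitute throughout the derivation.

### 2.3 Normal Form

We use a slight relaxation of the normal form of [6]. A *basic atom* is a proposition or an atom $P(x)$. A *problem* is a sentence
$$\mathsf P=\mathcal I\land\Box\,\mathcal U\land\Box\forall x\,\mathcal S\land\Box\forall x\,\mathcal E,$$
where

1. $\mathcal I$ and $\mathcal U$ are static sentences, possibly containing $\mathsf{Fin}$;
2. $\mathcal S$ is a Boolean combination of formulae $A$ and $\bigcirc A$, with $A$ a basic atom; and
3. $\mathcal E$ is a conjunction of formulae $\Diamond L(x)$, with $L$ a Boolean combination of basic atoms.

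**Lemma 2.** *From a monodic sentence $\theta$ one can compute, in polynomial time, an equisatisfiable problem $\mathsf P$ such that $\mathsf P\Rightarrow\theta$ is valid and, in either system, $\vdash\neg\mathsf P$ implies $\vdash\neg\theta$. If $\theta$ is monadic, or has two variables, then so does $\mathsf P$.*

**Proof:** Introduce a symbol $P_\xi$ for every subformula $\xi$ that is headed by a temporal operator or is an argument of one. This symbol is unary if $\xi$ has a free variable, and is a proposition otherwise. Let $\bar\alpha$ be the result of replacing the maximal subformulae of $\alpha$ headed by temporal operators by their symbols.

Put $\mathcal I=\bar\theta$. Let $\mathcal U$ contain the universal closure of $P_\alpha\equiv\bar\alpha$ for every argument $\alpha$. Suppressing $x$, let $\mathcal S$ contain
$$P_{\bigcirc\alpha}\equiv\bigcirc P_\alpha,\qquad P_{\alpha\mathsf U\beta}\equiv P_\beta\lor(P_\alpha\land\bigcirc P_{\alpha\mathsf U\beta}),$$
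and let $\mathcal E$ contain $\Diamond(P_\beta\lor\neg P_{\alpha\mathsf U\beta})$.

By induction on $\xi$, in every model of $\mathsf P$ the symbol $P_\xi$ is always equivalent to $\xi$. Hence $\theta$ holds there. Conversely, substituting $\xi$ for $P_\xi$ turns $\mathcal I$ into $\theta$ and the other conjuncts into theorems. This gives the remaining claims. $\square$

### 2.4 Behaviour Graphs

Fix a problem $\mathsf P$. A *colour* $\gamma(x)$ is a conjunction containing each basic atom of its signature, either positively or negatively. A *colour scheme* $s=\langle\Gamma_s,\Delta_s,\rho_s\rangle$ consists of a non-empty set $\Gamma_s$ of colours that agree on the propositions, a subset $\Delta_s\subseteq\Gamma_s$, and a map $\rho_s$ from the constants of $\mathsf P$ to $\Gamma_s$. It is described by the sentence
$$F_s=\bigwedge_{\gamma\in\Gamma_s}\exists x\,\gamma\;\land\;\forall x\bigvee_{\gamma\in\Gamma_s}\gamma\;\land\bigwedge_{\gamma\in\Delta_s}\neg\mathsf{Fin}\,x\,\gamma\;\land\bigwedge_{\gamma\in\Gamma_s\setminus\Delta_s}\mathsf{Fin}\,x\,\gamma\;\land\;\bigwedge_c\rho_s(c)(c).$$
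Classical logic proves that exactly one $F_s$ holds. We call $s$ *admissible* if $\mathcal U\land F_s$ is satisfiable, and *initial* if $\mathcal I\land\mathcal U\land F_s$ is satisfiable.

The next lemma is the usual normal form argument for monadic logic (compare [5]).

**Lemma 3.** *For every static monadic sentence $\phi$ in the signature of $\mathsf P$ and every $s$, $\mathsf{AX}$ proves $F_s\Rightarrow\phi$ or $F_s\Rightarrow\neg\phi$. If $\phi$ is valid, then $\mathsf{AX}$ proves $\phi$.*

**Proof:** Work outwards from the innermost quantifiers. Consider $\exists x\,\psi$ or $\mathsf{Fin}\,x\,\psi$, where $\psi$ is a Boolean combination of atoms $P(x)$ and formulae without free $x$. Split into cases on the truth of the latter formulae. For $\mathsf{Fin}$, this is justified by the third scheme of (A3). In each case $\psi$ becomes a disjunction of colours, so the quantified formula becomes a disjunction of sentences $\exists x\,\gamma$ or a conjunction of sentences $\mathsf{Fin}\,x\,\gamma$.

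Thus $\phi$ is provably a Boolean combination of such sentences and of sentences $\gamma(c)$, and $F_s$ decides all of them. Every $F_s$ is satisfiable, so a valid $\phi$ follows from every $F_s$. $\square$

A pair of colours $(\gamma,\delta)$ is *suitable* if $\gamma(x)\land\bigcirc\delta(x)$ makes $\mathcal S$ true. A *transition* between admissible schemes $s$ and $t$ is a relation $R\subseteq\Gamma_s\times\Gamma_t$ such that

- **(T1)** all pairs in $R$, and all pairs $(\rho_s(c),\rho_t(c))$, are suitable; and
- **(T2)** $R$ has domain $\Gamma_s$ and range $\Gamma_t$, and $R\cap(\Delta_s\times\Delta_t)$ has domain $\Delta_s$ and range $\Delta_t$.

If there is any transition from $s$ to $t$, then the set of all suitable pairs in $\Gamma_s\times\Gamma_t$ is one. A scheme is *accessible* if a possibly empty sequence of transitions leads to it from an initial scheme.

A *node over $s$* is a pair $(s,\gamma)$ with $\gamma\in\Gamma_s$. It is *infinite* if $\gamma\in\Delta_s$, and *finite* otherwise. The *goals* are the formulae $L(x)$ and $L(c)$, for $\Diamond L(x)$ in $\mathcal E$ and $c$ a constant. The node $(s,\gamma)$ *meets* $L(x)$ if $\gamma$ implies $L$, and meets $L(c)$ if $\rho_s(c)$ implies $L$.

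A *lift* of a sequence of transitions is a sequence of nodes over its successive schemes, with consecutive colours related by the corresponding transition. By (T2), a lift of any part of the sequence extends both forwards and backwards. From an infinite node, it can be extended in either direction through infinite nodes alone.

**Definition 1 (Reduced graph).** The *behaviour graph* $H_0$ has an edge $(s,\gamma)\to(t,\delta)$ whenever $s$ is accessible and $(\gamma,\delta)$ belongs to a transition from $s$ to $t$. For a set of edges $H\subseteq H_0$, let $H(s,t)$ be the relation formed by its edges from nodes over $s$ to nodes over $t$. Call $(s,t)$ a *link* if $H(s,t)\neq\emptyset$.

A *reduced graph* is obtained from $H_0$ by applying the following rules until none deletes an edge. Reachability refers to the current graph and includes the empty path.

- **(D1)** If $H(s,t)$ violates (T2), delete its edges.
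- **(D2)** If $s$ is not reachable from $t$ by links, delete the edges of $H(s,t)$.
- **(D3)** If some goal is met by no node reachable from $v$, delete the edges leaving $v$.
- **(D4)** If $v$ is not reachable from an infinite node, and the edge $v\to w$ lies on no cycle, delete this edge.

Intuitively, the rules discard edges that cannot be used infinitely often. Rule (D4) says that a finite group of processes with no outside supply cannot lose members forever.

**Definition 2 (Good loop).** Let $\pi$ be a non-empty sequence of transitions from an accessible scheme $s$ back to $s$, and let $R_\pi$ be their composition. We call $\pi$ a *good loop* if

- **(G1)** for every $\gamma\in\Gamma_s$ and every goal, some lift of $\pi$ starting at $\gamma$ visits a node meeting the goal; and
- **(G2)** every $\gamma\in\Gamma_s$ is supplied or returning.

Here $\gamma$ is *supplied* if some lift of $\pi$ ending at $\gamma$ visits an infinite node. It is *returning* if $\gamma\,R_\pi^*\,\delta$ implies $\delta\,R_\pi^*\,\gamma$ for every $\delta$.

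### 2.5 Completeness

We show that an empty reduced graph gives a refutation, that a non-empty one gives a good loop, and that a good loop gives a model.

**Lemma 4.** *If some reduced graph has no edges, then $\neg\mathsf P$ is derivable in $\mathsf{AX}$ together with the valid sentences of the forms $\mathcal U\Rightarrow\neg F_s$ and $\mathcal I\land\mathcal U\Rightarrow\neg F_s$.*

**Proof:** For a node $v=(s,\gamma)$, write $v(x)$ for $F_s\land\gamma(x)$. These formulae are provably exclusive and exhaustive. For an edge $e=(v\to w)$, write $e(x)$ for $v(x)\land\bigcirc w(x)$, and put
$$\chi_H=\forall x\bigvee_{e\in H}e(x).$$
All PLTL reasoning below concerns formulae with at most $x$ free, and so is monodic.

We first claim that, if $R\subseteq\Gamma_s\times\Gamma_t$ violates (T2), then
$$\vdash\neg\Big(F_s\land\bigcirc F_t\land\forall x\bigvee_{(\gamma,\delta)\in R}\big(\gamma(x)\land\bigcirc\delta(x)\big)\Big).\tag{1}$$
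Assume the formula in brackets. There are four cases.

- If $\gamma\in\Gamma_s$ has no successor, we contradict $\exists x\,\gamma$.
- If $\delta\in\Gamma_t$ has no predecessor, we contradict $\exists x\bigcirc\delta$, which follows by (A2).
- If $\gamma\in\Delta_s$ has no successor in $\Delta_t$, then (A2) gives $\mathsf{Fin}\,x\bigcirc\delta$ for each of its successors $\delta$. Now (A3) gives $\mathsf{Fin}\,x\,\gamma$, contradicting $F_s$.
- If $\delta\in\Delta_t$ has no predecessor in $\Delta_s$, then (A3) gives $\mathsf{Fin}\,x\bigcirc\delta$. By (A2), this contradicts $\bigcirc F_t$.

Let $\mathit{Acc}$ be the disjunction of the $F_s$ with $s$ accessible. The additional sentences give $\vdash\mathcal I\land\mathcal U\Rightarrow\mathit{Acc}$. They also exclude inadmissible schemes. Instantiating $\forall x\,\mathcal S$ at $x$ and at the constants, and applying (1) to the suitable pairs, we get
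$$\vdash\mathit{Acc}\land\bigcirc\mathcal U\land\forall x\,\mathcal S\Rightarrow\chi_{H_0}\land\bigcirc\mathit{Acc}.$$
Temporal induction yields $\vdash\mathsf P\Rightarrow\Box\chi_{H_0}$.

Next, suppose that one deletion turns $H$ into $H'$. We claim that
$$\vdash\Box\forall x\,\mathcal E\land\Box\chi_H\Rightarrow\Diamond\Box\chi_{H'}.\tag{2}$$

*Rule (D1).* By (1), $\chi_H$ implies $\neg(F_s\land\bigcirc F_t)$, and hence $\chi_{H'}$.

*Rule (D2).* The sentence $\chi_H$ implies that the current and next schemes form a link. So, by PLTL, $\Box\chi_H$ implies $\Box(F_t\Rightarrow\Box\neg F_s)$, and hence $\Diamond\Box\neg(F_s\land\bigcirc F_t)$.

*Rule (D3).* By PLTL, $\Box\chi_H\land v(x)$ implies that $x$ stays forever in nodes reachable from $v$. The goal is then always false, contradicting $\forall x\,\mathcal E$. Generalisation and necessitation show that the antecedent of (2) implies $\Box\forall x\,\neg v(x)$.

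*Rule (D4).* Let $e=(v\to w)$ be the deleted edge. Let $\alpha(x)$ be the disjunction of $u(x)$ over all nodes $u$ from which $v$ is reachable. All these nodes are finite, so $\vdash\mathsf{Fin}\,x\,\alpha$ by (A3). They are closed under predecessors, and include $v$ but not $w$. Thus
$$\vdash\chi_H\Rightarrow(\bigcirc\alpha\Rightarrow\alpha),\qquad\vdash e\Rightarrow\alpha\land\bigcirc\neg\alpha.$$
By PLTL, $\Box\chi_H$ implies both $\Diamond e\Rightarrow\alpha$ and $\Diamond\Box\neg e$. Generalisation and (A3) give
$$\vdash\Box\chi_H\Rightarrow\mathsf{Fin}\,x\,\neg\Box\neg e\;\land\;\forall x\,\Diamond\Box\neg e.$$
By (FD) we obtain $\Diamond\forall x\,\Box\neg e$. This implies $\Diamond\Box\forall x\,\neg e$, by (A2) and temporal induction.

In each case (2) follows. Applying it along the sequence of deletions gives $\vdash\mathsf P\Rightarrow\Diamond\Box\chi_\emptyset$, and $\chi_\emptyset$ is $\forall x\;\mathbf{false}$. $\square$

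In a reduced graph, an edge with no supply from infinite nodes lies on a cycle. Different edges may, however, need different sequences of schemes to complete their cycles, whereas all processes in a model see the same sequence. The next lemma overcomes this. It is a version of the structure theorem of Protasov and Voynov [18] (see also [4]), and we include a direct proof.

**Lemma 5.** *Let $\mathcal R$ be a semigroup of binary relations on a finite set $Z$, each with domain and range $Z$. Suppose that, whenever $p\,r\,q$ with $r\in\mathcal R$, there is $r'\in\mathcal R$ with $q\,r'\,p$. Then $r_1\mathcal R\,r_2$ contains an equivalence relation, for all $r_1,r_2\in\mathcal R$.*

**Proof:** Write $Ar$ for the image of a set $A$ under $r$, write $pr$ for $\{p\}r$, and put $\mathcal F_r=\{Ar:A\subseteq Z\}$. Note that $|\mathcal F_{rr'}|\le\min(|\mathcal F_r|,|\mathcal F_{r'}|)$. Choose $r_0\in\mathcal R$ minimising $|\mathcal F_{r_0}|$, and let $e$ be an idempotent power of $r_1r_0r_2$. Then $e\in r_1\mathcal R\,r_2$, and $|\mathcal F_e|$ is also minimal.

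Suppose that $p\,e\,q$, and put $A=qe$. Then $\emptyset\ne A\subseteq pe$ and $Ae=A$. Pick $q'\in A$. Since $p\,e\,q'$, there is $r\in\mathcal R$ with $q'\,r\,p$. For $g=ere$ we have
$$A\subseteq pe\subseteq Ag.$$
The map $B\mapsto Bg$ sends $\mathcal F_e$ onto $\mathcal F_g\subseteq\mathcal F_e$. By minimality it permutes $\mathcal F_e$. The chain $A\subseteq Ag\subseteq Ag^2\subseteq\cdots$ therefore returns to $A$, and so is constant.

We have shown that $p\,e\,q$ implies $pe=qe$. Every $q$ lies in some $pe$, so $q\in qe$, and $e$ is reflexive. If $p\,e\,q$, then $p\in pe=qe$, so $e$ is symmetric. It is transitive because it is idempotent. $\square$

**Lemma 6.** *If some reduced graph $H$ has an edge, then there is a good loop.*

**Proof:** By (D1), each link $(t,t')$ carries a transition $H(t,t')$. Fix a scheme $s$ with an outgoing link. In this proof, a *loop* is a non-empty closed walk of links at $s$. By (D2), every walk of links that starts or ends at $s$ extends to a loop.

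Call a node *open* if it is reachable in $H$ from an infinite node, and *closed* otherwise. No edge leads from an open node to a closed one. By (D4), every edge leaving a closed node lies on a cycle, so no edge leads from a closed node to an open one either.

We first build a loop $\pi_1$ satisfying (G1). Start with any loop, and treat each pair of a colour $\gamma\in\Gamma_s$ and a goal in turn. Lift the current loop from $\gamma$. By (D3), a path leads from the end of this lift to a node meeting the goal. Extend the links of that path to a loop, and append it. Pairs already treated remain satisfied, because lifts extend forwards.

Similarly, we build a loop $\pi_2$ for which every open colour over $s$ is supplied. Given such a colour, take a lift of the current loop ending at it. The first node of this lift is open, so a path leads to it from an infinite node. Extend the links of that path backwards to a loop, and prepend it. Colours already treated remain supplied, because lifts extend backwards.

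Let $Z$ be the set of closed colours over $s$. If $Z$ is empty, then $\pi_1\pi_2$ is good. Otherwise, restrict the relations $R_\pi$, for loops $\pi$, to $Z$. Since no edge joins open and closed nodes, these restrictions form a semigroup of relations with domain and range $Z$. Every edge between closed nodes lies on a cycle, so the remaining hypothesis of Lemma 5 holds.

Hence some loop $\pi=\pi_1\pi'\pi_2$ induces an equivalence relation on $Z$. For this loop, the prefix $\pi_1$ ensures (G1), the suffix $\pi_2$ supplies the open colours, and the closed colours are returning. $\square$

**Lemma 7.** *If there is a good loop, then $\mathsf P$ has a model. The model can be chosen so that each colour with finitely many elements at moment $n$ has $O(n+1)$ elements.*

**Proof:** Follow transitions from an initial scheme to the start of the good loop $\pi$, and then repeat $\pi$ forever. Let $s_n$ be the scheme at moment $n$, and let $n_0<n_1<\cdots$ be the moments at which copies of $\pi$ start.

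A *thread* is a lift of this infinite sequence that meets every goal infinitely often. By (T2) and (G1), any lift of a finite segment extends to a thread. We choose a countable family of threads, allowing repetitions.

1. For each $n\le n_1$ and each node over $s_n$, take a thread through that node at moment $n$.

2. Let $\lambda$ be a lift of $\pi$ starting at a returning colour $\gamma$. Append lifts of $\pi$ that meet all the goals, and then lifts that lead back to $\gamma$. This gives a cycle consisting of, say, $\ell$ lifts. Repeat each of its $\ell$ rotations forever from $n_0$, and extend backwards to moment $0$. For every $j$, one of these $\ell$ threads follows $\lambda$ during $[n_j,n_{j+1}]$.

3. For each $j\ge1$ and each lift $\lambda$ of $\pi$ starting at a supplied colour, take a thread that follows $\lambda$ during $[n_j,n_{j+1}]$ and uses only infinite nodes up to moment $n_{j-1}$. To find one, go back from the start of $\lambda$ to an infinite node in the previous copy of $\pi$, and continue backwards through infinite nodes.

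4. List the pairs $(n,v)$ with $v$ an infinite node over $s_n$, if there are any, so that each occurs infinitely often. For the $i$-th entry $(n,v)$, take a thread through $v$ at moment $n$ that uses only infinite nodes up to moment $i$.

By (G2), the first three groups cover every node over $s_n$ at every moment $n$. The fourth covers each infinite node infinitely many times. The first two groups are finite. A thread in the third or fourth group can be at a finite node at moment $n$ only if $n_{j-1}<n$ or $i<n$, respectively. Thus only $O(n+1)$ threads are at finite nodes at moment $n$.

Choose countable structures $\mathfrak A_n\models\mathcal U\land F_{s_n}$, with $\mathfrak A_0\models\mathcal I$, using only finitely many different structures. Countable ones exist by the downward Löwenheim–Skolem theorem, which holds in the presence of $\mathsf{Fin}$. Let $m\geq1$ bound the sizes of their finite colour classes.

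Let the domain $D$ consist of $m$ copies of each thread in the family, together with an element $d_c$ for each constant $c$. At moment $n$, a copy of a thread has the colour of its current node, and $d_c$ has the colour $\rho_{s_n}(c)$. By the counts above, there is a colour-preserving surjection $h_n:D\to\mathfrak A_n$ with finite fibres that sends each $d_c$ to the interpretation of $c$. Define $\mathfrak M_n$ by pulling all predicates back along $h_n$ and interpreting $c$ as $d_c$.

The map $h_n$ preserves and reflects static formulae, by induction. There is no equality, and the case of $\mathsf{Fin}$ holds because a subset of $\mathfrak A_n$ is finite exactly when its preimage is. So $\mathcal I$ and $\Box\,\mathcal U$ hold. Condition (T1) gives $\Box\forall x\,\mathcal S$. Finally, $\Box\forall x\,\mathcal E$ holds for copies of threads because of the goals $L(x)$, and for $d_c$ because of the goals $L(c)$. $\square$

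**Proof:** [of Theorem 1] The scheme (FD) is sound because finitely many moments have a maximum. Soundness of the other axioms and of the rules is immediate.

If $\theta$ is valid, apply Lemma 2 to $\neg\theta$. The resulting problem $\mathsf P$ is unsatisfiable, so its reduced graphs have no edges, by Lemmas 6 and 7. Lemma 4 gives $\vdash\neg\mathsf P$ in $\mathsf{AX}^+$. In the monadic case, Lemma 3 turns this into a derivation in $\mathsf{AX}$. By Lemma 2, $\vdash\theta$. $\square$

### 2.6 Finite Domains

The new quantifier can now be erased to give a result about the original language. Let $\mathsf{AX}_{\mathrm{fin}}$ be the system for monodic $\mathsf{FOTL}$ with the same rules, the schemes (A1), the first scheme of (A2), and
$$\forall x\,\Diamond\Box\phi\Rightarrow\Diamond\forall x\,\Box\phi.\tag{3}$$

**Theorem 8.** *A monodic $\mathsf{FOTL}$ sentence that is monadic, or has two variables, is valid over finite domains if, and only if, it is derivable in $\mathsf{AX}_{\mathrm{fin}}$. The same holds for all monodic $\mathsf{FOTL}$ sentences once we add the monodic substitution instances of first-order sentences true in all finite structures.*

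**Proof:** Soundness is clear. If $\theta$ is valid over finite domains, then $(\mathsf{Fin}\,x\;\mathbf{true})\Rightarrow\theta$ is valid. Take its derivation from Lemmas 2 and 4, and replace every maximal subformula beginning with $\mathsf{Fin}$ by $\mathbf{true}$.

The rules, (A1) and the first scheme of (A2) are preserved. The second scheme of (A2) and the schemes (A3) become trivially derivable, and (FD) becomes (3). The additional sentences of Lemma 4 become first-order sentences true in all finite structures, and the derivation uses substitution instances of these. This proves the second claim.

If $\theta$ is monadic or has two variables, the same is true of those first-order sentences. Both fragments have the finite model property (see [11] for two variables). The sentences are therefore valid, and derivable in classical logic. $\square$

### 2.7 Complexity

As in [8], an *XOR set* is a set of unary predicates of which exactly one holds of each element at each moment. We regard these constraints as part of $\mathcal U$.

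**Theorem 9.**

1. *Satisfiability of monodic monadic $\mathsf{FOTLF}$ sentences is $\mathsf{EXPSPACE}$-complete.*
2. *Fix the numbers of variables and constants. Let $\mathsf P$ be a monadic problem with disjoint XOR sets of sizes $N_1,\dots,N_n$ and with $N_a$ other predicates and propositions. Its satisfiability is decidable in time $2^{O(N_1\cdots N_n\cdot2^{N_a})}\cdot|\mathsf P|^{O(1)}$.*
3. *Satisfiability of monodic two-variable $\mathsf{FOTLF}$ sentences without constants is decidable.*

**Proof:** By soundness and Lemmas 4, 6 and 7, the following are equivalent: $\mathsf P$ is satisfiable; any given reduced graph has an edge; there is a good loop.

In the monadic case, Lemma 3 lets us test whether $s$ is admissible or initial by evaluating $\mathcal U$ and $\mathcal I$ with variables ranging over $\Gamma_s$. Here $\mathsf{Fin}\,x\,\phi$ is true exactly when no colour in $\Delta_s$ satisfies $\phi$.

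(1) Hardness holds already without $\mathsf{Fin}$ [13]. For the upper bound, guess a path from an initial scheme, and then a loop, one transition at a time. Along the loop, store the first and current schemes and the composition of the transitions so far. Also store, for each goal, the pairs of colours joined by a lift that has met it, and store the set of ends of lifts that have visited an infinite node. These data have exponential size, can be updated at each step, and determine (G1) and (G2). Savitch's theorem completes the argument.

(2) Only $K=N_1\cdots N_n\cdot2^{N_a}$ colours respect the constraints. With $c$ constants, at most $3^KK^c$ schemes need be considered. Each is tested in time polynomial in $K$ and $|\mathsf P|$, since the number of variables is fixed. Building and reducing the graph takes time polynomial in $K$, $|\mathsf P|$ and the number of schemes.

(3) Satisfiability is decidable for two-variable logic with ultimately periodic counting quantifiers, which include $\mathsf{Fin}$ [2, Corollary 5]. So the admissible and initial schemes, and hence a reduced graph, can be computed. $\square$

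## 3 Infinite-State Systems

### 3.1 Process Model

A protocol $\mathcal P=\langle Q,I,\Sigma,\tau\rangle$ in the sense of [8] is a finite automaton whose actions are local actions, broadcasts and receptions. At each moment, each process either performs an action or is idle.

The translation $T_{\mathcal P}$ given there is a monodic monadic sentence with XOR sets $\{P_q:q\in Q\}$ and $\{A_\sigma:\sigma\in\Sigma\cup\{\mathit{idle}\}\}$. We write its initial conditions as top-level conjuncts. When all actions are local, $T_{\mathcal P}$ says just that every process starts in $I$, that an idle process keeps its state, and that an acting process follows $\tau$.

### 3.2 Verification

Write $\mathit{Act}(x)$ for $\neg A_{\mathit{idle}}(x)$. The following assumptions are familiar from distributed computing with infinitely many processes [16]. Each implies the next.

| Assumption | Meaning |
|---|---|
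| finite population | $\mathsf{Fin}\,x\;\mathbf{true}$ |
| finite participation | $\mathsf{Fin}\,x\,\Diamond\mathit{Act}(x)$ |
| bounded concurrency | for some $k$, at most $k$ processes act at each moment |
| finite concurrency | $\Box\,\mathsf{Fin}\,x\,\mathit{Act}(x)$ |

**Proposition 1.** *Given a protocol $\mathcal P$ and monodic monadic $\mathsf{FOTLF}$ sentences $\alpha$ and $\chi$, it is decidable in $\mathsf{EXPSPACE}$ whether $\chi$ holds in all models of $T_{\mathcal P}\land\alpha$. If it does, then $T_{\mathcal P}\land\alpha\Rightarrow\chi$ is derivable in $\mathsf{AX}$. If it does not, and $\alpha$ implies finite concurrency, there is a counterexample in which $O(n+1)$ processes act at moment $n$.*

**Proof:** Apply Theorems 9 and 1. For the last claim, apply Lemmas 2 and 7 to $T_{\mathcal P}\land\alpha\land\neg\chi$. The acting processes always form a union of finite colour classes. $\square$

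This covers three rows of the table, as well as the assumption of finitely many failures.

**Example: the last failure.** Assume $\Box\forall x(\mathit{Failed}(x)\Rightarrow\bigcirc\mathit{Failed}(x))$ and $\mathsf{Fin}\,x\,\Diamond\mathit{Failed}(x)$. Let $\phi$ be $\bigcirc\mathit{Failed}(x)\Rightarrow\mathit{Failed}(x)$. The first assumption gives $\forall x\,\Diamond\Box\phi$, and the second gives $\mathsf{Fin}\,x\,\neg\Box\phi$. By (FD), there is a moment after which no further process fails, although the population may be infinite.

### 3.3 Bounded Concurrency

The remaining row of the table lies between two decidable cases. Its bound may differ from model to model, so no particular set is guaranteed to be a singleton. Nevertheless, verification becomes highly undecidable.

**Theorem 10.** *Given a protocol $\mathcal P$ and a monodic $\mathsf{FOTL}$ sentence $\chi$, it is $\Pi^1_1$-complete to determine whether $\chi$ holds in all models of $T_{\mathcal P}$ with bounded concurrency. Hardness holds even if $\mathcal P$ has only local actions and $\chi$ is monadic with one variable.*

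We use an intermediate model. A *pool program* has finitely many *pools* of tokens, including an inexhaustible pool $\mathit{res}$. It has finitely many *lines*, with a successor relation, a set of initial lines and a *checkpoint* line. Each line carries a command $\mathsf{move}(p,q)$ or $\mathsf{empty}(p)$.

A *$k$-run* starts at an initial line with all pools except $\mathit{res}$ empty, follows the successor relation, and visits the checkpoint infinitely often. Each $\mathsf{move}(p,q)$ transfers between $1$ and $k$ tokens from $p$ to $q$. Each $\mathsf{empty}(p)$ requires $p$ to be empty.

**Lemma 11.** *From a primitive recursive tree $T\subseteq\mathbb N^{<\omega}$ one can compute a pool program that has a $1$-run if $T$ has an infinite branch, and has no $k$-run for any $k$ otherwise.*

**Proof:** Take a non-deterministic counter machine with increments, decrements that block at zero, and zero tests that block on positive values. One counter $u$ holds a finite sequence, under a bijective coding in which $0$ codes the empty sequence. The machine repeats the following loop, whose head is the checkpoint. It clears all other counters, guesses a number, appends it to $u$, and blocks unless the new sequence is in $T$.

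If $T$ has an infinite branch, the machine can pass the checkpoint infinitely often, starting with all counters zero. Conversely, if it can do so from *any* configuration, then $T$ has an infinite branch, since $T$ is closed under prefixes. It therefore suffices to simulate the machine with only finitely many errors.

*Approximate arithmetic.* We identify a pool with its size. Let $\{\dots\}^*$ denote any number of repetitions, and let $g,h,r$ be scratch pools. Define
$$
\begin{array}{ll}
\mathsf{drain}(p,q): & \{\mathsf{move}(p,q)\}^*;\ \mathsf{empty}(p)\\
\mathsf{guess}(p): & \mathsf{drain}(p,\mathit{res});\ \mathsf{move}(\mathit{res},p);\ \{\mathsf{move}(\mathit{res},p)\}^*\\
\mathsf{match}(p,q): & \{\mathsf{move}(p,g);\ \mathsf{move}(q,h)\}^*;\ \mathsf{empty}(q);\ \mathsf{drain}(h,q)\\
\mathsf{equal}(p,q): & \mathsf{match}(p,q);\ \mathsf{empty}(p);\ \mathsf{drain}(g,p)\\
\mathsf{square}(p,q): & \mathsf{guess}(r);\ \mathsf{equal}(r,q);\ \{\mathsf{move}(r,\mathit{res});\ \mathsf{match}(p,q)\}^*;\\
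& \mathsf{empty}(r);\ \mathsf{empty}(p);\ \mathsf{drain}(g,p).
\end{array}
$$
Write $p\leftarrow q$ for $\mathsf{drain}(p,\mathit{res});\mathsf{drain}(q,p)$. This assignment is exact for every $k$.

In a $k$-run, $\mathsf{match}(p,q)$ restores $q$ and moves between $q/k$ and $kq$ tokens from $p$ to $g$. The macros $\mathsf{equal}$ and $\mathsf{square}$ restore both arguments and leave the scratch pools empty. Their completion implies, respectively,
$$q/k\le p\le kq,\qquad q^2/k^3\le p\le k^2q^2.$$
For the second estimate, note that the loop in $\mathsf{square}$ runs between $q/k^2$ and $kq$ times. When $k=1$ and $q\geq 1$, the two macros can be completed exactly when $p=q$ and $p=q^2$, respectively.

*Coding.* Put $\kappa=3\log k$. For positive integers, write $a\approx b$ if $|\log a-\log b|\le\kappa$. Say that $(a,b)$ *codes* $d$ if there are $a_0,\dots,a_d$ with $a_0\approx b$, $a_{i+1}\approx a_i^2$ and $a_d=a$. In that case,
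$$|2^{-d}\log a-\log b|\le\kappa\,(1+\tfrac12+\dots+2^{-d})\le2\kappa.$$
If $\log b>6\kappa$, then $(a,b)$ codes at most one number. Indeed, if it codes $d$ and $d'$ with $d<d'$, then
$$\log b+2\kappa\;\ge\;2^{-d}\log a\;\ge\;2\cdot2^{-d'}\log a\;\ge\;2(\log b-2\kappa),$$
so $\log b\le6\kappa$. This threshold does not depend on $d$.

*Simulation.* Represent each counter $c$ by pools $a_c$ and $b_c$, initialised by $\mathsf{guess}(b_c);\mathsf{guess}(a_c);\mathsf{equal}(a_c,b_c)$. Using further pools $a',b',w,z$, define
$$
\begin{array}{ll}
\mathsf{begin}: & \mathsf{move}(\mathit{res},z);\ \mathsf{guess}(b');\ \mathsf{equal}(b',z);\ \mathsf{guess}(a');\ \mathsf{equal}(a',b')\\
\mathsf{up}: & \mathsf{guess}(w);\ \mathsf{square}(w,a');\ a'\leftarrow w\\
\mathsf{down}: & \mathsf{guess}(w);\ \mathsf{square}(a_c,w);\ a_c\leftarrow w\\
\mathsf{end}: & \mathsf{equal}(a_c,b_c);\ a_c\leftarrow a';\ b_c\leftarrow b'.
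\end{array}
$$
Replace each instruction on $c$ by the corresponding block:
$$
\begin{array}{ll}
\text{increment}: & \mathsf{begin};\ \mathsf{up};\ \{\mathsf{down};\mathsf{up}\}^*;\ \mathsf{end}\\
\text{decrement}: & \mathsf{begin};\ \mathsf{down};\ \{\mathsf{down};\mathsf{up}\}^*;\ \mathsf{end}\\
\text{zero test}: & \mathsf{begin};\ \mathsf{end}.
\end{array}
$$
The checkpoint is a line $\mathsf{empty}(g)$ at the head of the main loop.

If $T$ has an infinite branch, we obtain a $1$-run by maintaining $a_c=b_c^{2^d}$, where $d$ is the value of $c$.

Conversely, consider a $k$-run. Every block terminates, since the checkpoint recurs. Define the *value* of $c$ to be the number of $\mathsf{up}$ steps in the latest block on $c$, or $0$ if there has been none. Between blocks, $(a_c,b_c)$ codes this value. The same pair also codes the number of $\mathsf{down}$ steps in the next block on $c$, as we see by reading the contents of $a_c$ during that block backwards. If $\log b_c>6\kappa$, the two numbers agree, and the block executes its instruction correctly on the values.

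The $i$-th block leaves $z\ge i$ and $b_c\ge i/k$, where $c$ is its counter. Hence, for each counter, only finitely many blocks start with $\log b_c\le6\kappa$. From some point on, the values therefore follow a true computation that passes the checkpoint infinitely often. So $T$ has an infinite branch. $\square$

**Proof:** [of Theorem 10] By the Löwenheim–Skolem theorem, a counterexample can be taken to be countable. The existence of a bound $k$ and a countable counterexample respecting it is a $\Sigma^1_1$ condition.

For hardness, recall that having no infinite branch is $\Pi^1_1$-complete for primitive recursive trees [19]. Given $T$, take the program of Lemma 11. Let $\mathcal P$ have the pools as states, $\mathit{res}$ as its only initial state, and the lines as local actions. A line $\ell$ carrying $\mathsf{move}(p,q)$ gives the transition $\langle p,\ell,q\rangle$. One carrying $\mathsf{empty}(p)$ gives $\langle\mathit{res},\ell,\mathit{res}\rangle$.

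Write $E_\ell$ for $\exists x\,A_\ell(x)$, and let $\psi$ be the conjunction of

- $\bigvee_{\ell\text{ initial}}E_\ell$ and $\Box\Diamond E_{\mathrm{checkpoint}}$;
- $\Box\neg(E_\ell\land E_{\ell'})$, for $\ell\ne\ell'$;
- $\Box\big(E_\ell\Rightarrow\bigcirc\bigvee_{\ell'\text{ a successor of }\ell}E_{\ell'}\big)$, for every $\ell$; and
- $\Box(E_\ell\Rightarrow\neg\exists x\,P_p(x))$, for every $\ell$ carrying $\mathsf{empty}(p)$.

A model of $T_{\mathcal P}\land\psi$ with concurrency bound $k$ yields a $k$-run. A $1$-run yields such a model with bound $1$, on a countably infinite domain. Thus $\chi=\neg\psi$ holds in all models of $T_{\mathcal P}$ with bounded concurrency exactly when $T$ has no infinite branch. $\square$

## 4 Concluding Remarks

The exchange of "each" and "eventually", introduced in [8] for a single predicate, is complete once it is allowed for every monodic formula and relativised to finite sets. In the monadic case, finiteness assumptions can then be nested and negated freely without leaving $\mathsf{EXPSPACE}$. Under bounded concurrency, by contrast, no sound and complete effective calculus exists.

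### 4.1 Related Work

Decidability of monodic fragments, over arbitrary and over finite domains, is due to Hodkinson, Wolter and Zakharyaschev [14], and their complexity is studied in [13]. The axiomatisation of Wolter and Zakharyaschev [20] concerns arbitrary domains. Fisher, Konev and Lisitsa [9] proposed finiteness principles of the same kind as (3) as sound tools for verifying fault-tolerant protocols. What Theorem 8 adds is completeness. We know of no earlier treatment of $\mathsf{Fin}$ in monodic temporal logic. The quantifier itself goes back to Mostowski [17].

The normal form, colour schemes and deletion method come from Degtyarev, Fisher and Konev [6]. We add the distinction between finite and infinite nodes, and delete edges that are only *eventually* unusable. Bertrand et al. [3] characterise the sequences of relations that a finite population can realise, and their analysis is related to our returning colours. Lemma 5 is essentially from [18].

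Known undecidability results for monodic temporal logic use equality, exact counting or non-rigid constants [1, 7, 12], each of which can single out one element. Theorem 10 uses none of these, and does not fix the bound. The device of a machine that tolerates finitely many errors is familiar from work on lossy counter machines [15].

### 4.2 Future Work

By Proposition 1, restricting concurrency to $O(n+1)$ at moment $n$ gives the same decidable verification problem as finite concurrency. Restricting it to $O(1)$ gives a $\Pi^1_1$-complete problem. We leave the intermediate growth rates open. It would also be useful to turn (D4) into a resolution rule, so that a prover could find the required instances of (FD) without building the behaviour graph.
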